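\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\arccosh}{\operatorname{arccosh}}

\title{Diameter bound for Kamada--Kawai multidimensional scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Metric multidimensional scaling embeds objects in $\R^k$ by fitting their distances to given dissimilarities. For the Kamada--Kawai objective, Demaine, Hesterberg, Koehler, Lynch and Urschel proved that an optimal layout of a graph of diameter $D$ has diameter $O(D\log\log D)$, and conjectured the bound $2D$. We show that this conjecture is false in every dimension, but that it holds with $2$ replaced by $2+\frac12\ln 2<2.347$. The new bound applies to every local minimum, in every dimension, for arbitrary dissimilarities. For local minima we also find the exact worst case for each number of points. Among the weightings $d^{-\alpha}$ with $\alpha\ge0$, the bound $2D$ holds exactly when $\alpha\le1$.
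\end{abstract}

\section{Introduction} \label{sec:introduction}

Data often come as a table of dissimilarities $d_{ij}$ between $n$ objects. Metric multidimensional scaling looks for points $x_1,\dots,x_n\in\R^k$ whose distances fit this table in the least squares sense. The points are unconstrained, and when no exact fit exists they may spread farther apart than the largest dissimilarity $D$. A basic question about the method is how far they can spread.

One setting for this question is graph drawing, where $d_{ij}$ is the shortest path distance. The objective of Kamada and Kawai \cite{kk} is the sum of squared relative errors, which weights a pair by $d_{ij}^{-2}$. It can be pictured as a system of springs in which short springs are very stiff. A bound on the diameter says that these springs cannot push any vertex far from the rest of the drawing.

The question also arises in dimension reduction with provable guarantees, where one searches over a net of a ball. The algorithm of Demaine et al.\ \cite{demaine} takes a radius $R$, runs in time $n^2(R/\epsilon)^{O(kR^4/\epsilon^2)}$, and comes within $\epsilon n^2$, in expectation, of the best layout in a ball of that radius. To compete with all layouts, it needs a ball that contains a good one.

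Demaine et al.\ \cite[Section 2]{demaine} proved that every optimal layout of a graph of diameter $D$ has diameter $O(D\log\log D)$. They conjectured that the diameter is always at most $2D$. Bakshi et al.\ \cite{bakshi} later showed that some layout with additive error $\epsilon n^2$ lies in a ball of radius $O(D/\epsilon)$, which does not constrain exact minimizers. To our knowledge, neither a bound $O(D)$ nor a counterexample was known. For unweighted stress, the bound $2D$ is immediate from the classical stationarity equation \cite{guttman,deleeuw}. That argument fails for Kamada--Kawai, because a spring of current length $s$ can push with force $1/(4s)$.

In this paper we settle the conjecture. Every local minimum lies in a ball of radius $(1+\frac14\ln2)D<1.174D$ (Theorem \ref{thm:upper}). On the other hand, in every dimension there are graphs all of whose optimal layouts have diameter greater than $2D$, and on the line the ratio can approach $32/15$ (Theorem \ref{thm:lower}). For local minima on $n$ points, the worst ratio is given exactly by a convex program (Theorem \ref{thm:exact}).

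The upper bounds come from a comparison principle: every projection of a local minimum is majorized by the equilibrium of a one-dimensional particle system that does not depend on the dissimilarities. This is in the spirit of concentration comparisons for diffusion equations \cite{vv}. The explicit equilibrium that we use is known from the Chern--Simons matrix model \cite{marino}. In dimensions two and higher we certify global optimality by a positive semidefinite stress, an idea from rigidity theory \cite{connelly}. We prove what we need from these sources.

\subsection{Preliminaries} \label{sec:prelim}

An \emph{instance} consists of masses $\mu_1,\dots,\mu_n>0$ and dissimilarities $d_{ij}=d_{ji}>0$ for $i\ne j$. It is \emph{metric} if $d$ satisfies the triangle inequality. A connected graph gives an instance with equal masses and its shortest path metric. We write $D=\max d_{ij}$. For $\alpha\ge0$, the energy of a layout $x\in(\R^k)^n$ is
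$$
E(x)=\sum_{i<j}\mu_i\mu_j\,d_{ij}^{-\alpha}\big(\|x_i-x_j\|-d_{ij}\big)^2 .
$$
The case $\alpha=0$ is raw stress, $\alpha=1$ is Sammon's stress \cite{sammon}, and $\alpha=2$ is Kamada--Kawai. A layout is \emph{optimal} if it is a global minimum. Such layouts exist, since the sublevel sets of $E$ are compact up to translation. Rescaling the masses does not change the minima, and rescaling $d$ rescales them. In the upper bounds we therefore assume that $\sum_i\mu_i=1$ and $D=1$. We put $\bar x=\sum_i\mu_ix_i$ and $\diam(x)=\max\|x_i-x_j\|$.

\begin{definition}[Force bound and barrier] \label{def:barrier}
A \emph{force bound} is a convex differentiable function $F:(0,\infty)\to\R$ with $F'<0$ and
$$
F(s)\ge d^{-\alpha}(d-s)\qquad\text{for all } s>0,\ 0<d\le1 .
$$
A \emph{barrier of radius $R$} is an even probability density $\rho$, positive on $(-R,R)$ and zero elsewhere, such that for some force bound $F$ and every $c\in\R$,
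\begin{equation}\label{eq:barrier}
\iint_{y<c<z}F(z-y)\rho(y)\rho(z)\,dy\,dz\le0 ,
\end{equation}
with the integral converging absolutely.
\end{definition}

Thus a barrier is a distribution so spread out that, even under the strongest possible repulsion, the two sides of a cut do not push each other apart.

\section{Theoretical analysis} \label{sec:theory}

We prove the upper bounds first and then construct the counterexamples. The main tool is the following comparison principle.

\begin{lemma} \label{lemma:comparison}
Let $x$ be a local minimum of $E$ and $v$ a unit vector. Label the points so that $t_i=\langle x_i-\bar x,v\rangle$ is nondecreasing in $i$. Let $F$ be a force bound, and let $y_1<\dots<y_n$ satisfy $\sum_i\mu_iy_i=0$ and
\begin{equation}\label{eq:cut}
\sum_{j\le l<i}\mu_i\mu_jF(y_i-y_j)\le0\qquad(1\le l<n).
\end{equation}
Then $\sum_{i>l}\mu_it_i\le\sum_{i>l}\mu_iy_i$ for every $l$. In particular, $y_1\le t_1$ and $t_n\le y_n$.
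\end{lemma}

\begin{proof}
Put $u_i=t_i-y_i$ and $S_h=\sum_{i>h}\mu_iu_i$, so that $S_0=S_n=0$. Suppose that $S_l=\max_hS_h$ is positive. Maximality gives $u_l\le0\le u_{l+1}$, and hence $t_{l+1}-t_l\ge y_{l+1}-y_l>0$. For $j\le l<i$, the numbers $s_{ij}=t_i-t_j$ and $r_{ij}=\|x_i-x_j\|$ therefore satisfy $0<s_{ij}\le r_{ij}$.

Translate the points $x_i$ with $i>l$ together in the direction $v$. The energy is differentiable along this motion at $x$, and its derivative vanishes. Hence
$$
0=\sum_{j\le l<i}\mu_i\mu_jd_{ij}^{-\alpha}\Big(d_{ij}\frac{s_{ij}}{r_{ij}}-s_{ij}\Big)\le\sum_{j\le l<i}\mu_i\mu_jF(s_{ij}).
$$
Let $c_{ij}=-F'(s_{ij})>0$. By convexity, $F(y_i-y_j)\ge F(s_{ij})+c_{ij}(u_i-u_j)$. Together with \eqref{eq:cut}, this gives
\begin{equation}\label{eq:contra}
\sum_{j\le l<i}\mu_i\mu_jc_{ij}(u_i-u_j)\le0 .
\end{equation}
Convexity also shows that $c_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$. Summation by parts now gives
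\begin{align*}
\sum_{i>l}c_{ij}\mu_iu_i&=c_{nj}S_l+\sum_{h=l+1}^{n-1}(c_{hj}-c_{h+1,j})(S_l-S_h)>0 &&(j\le l),\\
-\sum_{j\le l}c_{ij}\mu_ju_j&=c_{i1}S_l+\sum_{h=1}^{l-1}(c_{i,h+1}-c_{ih})(S_l-S_h)>0 &&(i>l).
\end{align*}
Summing these with weights $\mu_j$ and $\mu_i$, respectively, contradicts \eqref{eq:contra}. So $S_h\le0$ for all $h$. The cases $h=1$ and $h=n-1$ give the last claim.
\end{proof}

\begin{lemma} \label{lemma:ball}
If there is a barrier of radius $R$, then every local minimum satisfies $\|x_i-\bar x\|\le R$ for all $i$.
\end{lemma}

\begin{proof}
Fix $v$ and label the points as in Lemma \ref{lemma:comparison}. Cut $(-R,R)$ into consecutive intervals of $\rho$-mass $\mu_1,\dots,\mu_n$, and let $y_i$ be the conditional mean of $\rho$ on the $i$th interval. Then $y_1<\dots<y_n<R$ and $\sum_i\mu_iy_i=0$. By Jensen's inequality, the sum in \eqref{eq:cut} is at most the integral in \eqref{eq:barrier}, with $c$ the right end of the $l$th interval. Lemma \ref{lemma:comparison} gives $\langle x_i-\bar x,v\rangle\le R$ for all $i$, and $v$ was arbitrary.
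\end{proof}

It remains to find a narrow barrier. For $\alpha>1$, the maximum of $d^{-\alpha}(d-s)$ over $0<d\le1$ is attained at
$$
d_\alpha(s)=\min\Big\{1,\frac{\alpha s}{\alpha-1}\Big\}.
$$
Call this maximum $F_\alpha(s)$. It is a positive multiple of $s^{1-\alpha}$ for $s\le1-1/\alpha$, and equals $1-s$ afterwards. Since $F_\alpha'=-d_\alpha^{-\alpha}$, it is a force bound. In particular, $F_2(s)=1/(4s)$ for $s\le\frac12$. We replace $F_2$ by a slightly larger function whose equilibrium is explicit.

\begin{lemma} \label{lemma:coth}
Let $1\le\alpha\le2$ and $R=\frac14\arccosh(e^4)$. Then
$$
\rho(z)=\frac1\pi\arccos\big(e^{-4}\cosh4z\big),\qquad|z|<R,
$$
is a barrier of radius $R$, with force bound $F(s)=\coth(4s)-s$.
\end{lemma}

\begin{proof}
The function $F$ is convex, $F'<0$, and $F(s)>1-s$. The ratio
$$
\frac{\coth u-1/u}{u}=\sum_{j\ge1}\frac{2}{u^2+\pi^2j^2}
$$
decreases in $u>0$ and exceeds $\frac14$ at $u=2$. Taking $u=4s$ gives $F(s)\ge1/(4s)$ for $s\le\frac12$, so $F\ge F_2$. Now $d^{-\alpha}(d-s)$ lies between $d^{-1}(d-s)\le1-s$ and $d^{-2}(d-s)\le F_2(s)$. Thus $F$ is a force bound.

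Differentiating $\arccos(e^{-4\lambda}\cosh4z)$ in $\lambda$ shows that $\rho=\int_0^1\rho_\lambda\,d\lambda$, where
$$
\rho_\lambda(z)=\frac{4\cosh4z}{\pi\sqrt{e^{8\lambda}-\cosh^24z}}\qquad\text{on }\{\cosh4z<e^{4\lambda}\}.
$$
Under $\rho_\lambda$, the variable $\sinh4z$ has the arcsine law on $[-b,b]$, where $b^2=e^{8\lambda}-1$. In particular, $\rho$ is a probability density. We use the evenness of $\rho_\lambda$, the identity $\sinh(A-B)\sinh(A+B)=\sinh^2A-\sinh^2B$, and the classical logarithmic potential of the arcsine law, to get
\begin{align*}
\int\ln|\sinh4(z-y)|\,\rho_\lambda(y)\,dy
&=\int\ln|\sinh4z-\sinh4y|\,\rho_\lambda(y)\,dy\\
&=\ln\frac b2+\arccosh\max\Big\{1,\frac{|\sinh4z|}{b}\Big\}.
\end{align*}
This function of $z$ is absolutely continuous. Let $0<z<R$ and $C=\cosh4z$. The derivative in $z$ is $4C/\sqrt{C^2-e^{8\lambda}}$ if $e^{4\lambda}<C$, and zero if $e^{4\lambda}>C$. Since $C<e^4$, its integral over $0<\lambda<1$ is $\arccosh C=4z$. By Fubini's theorem and symmetry,
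$$
\frac14\int\ln|\sinh4(z-y)|\,\rho(y)\,dy=\frac{z^2}2+\text{const}\qquad(|z|\le R).
$$
The density $\rho$ is H\"older continuous on $\R$. So the derivative of the left side is the principal value of $\int\coth(4(z-y))\rho(y)\,dy$, and the truncated integrals converge uniformly on $[-R,R]$. Also $z=\int(z-y)\rho(y)\,dy$. Extending $F$ as an odd function, we obtain
$$
\int_{|z-y|>\epsilon}F(z-y)\rho(y)\,dy\longrightarrow0\qquad(\epsilon\to0)
$$
uniformly on $[-R,R]$. Multiply by $\rho(z)$ and integrate over $z>c$. The pairs with $y>c$ cancel because $F$ is odd. The remaining integral converges absolutely, since $\rho$ is bounded and $F(s)=O(1/s)$ near zero. This proves \eqref{eq:barrier}, with equality.
\end{proof}

\begin{theorem} \label{thm:upper}
Let $x$ be a local minimum of $E$, for any instance and in any dimension.
\begin{enumerate}
\item If $0\le\alpha\le1$, then $\|x_i-\bar x\|\le D$ for all $i$, and so $\diam(x)\le2D$.
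\item If $1<\alpha\le2$, then $\|x_i-\bar x\|\le(1+\frac14\ln2)D$ for all $i$, and so
$$
\diam(x)\le\Big(2+\frac{\ln2}{2}\Big)D .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha\le1$ we have $d^{1-\alpha}\le1\le d^{-\alpha}$ on $(0,1]$, so $F(s)=1-s$ is a force bound. The uniform density on $(-1,1)$ is a barrier, because its conditional means on the two sides of any cut differ by $1$. For $1<\alpha\le2$ we use Lemma \ref{lemma:coth} and $\arccosh(e^4)<4+\ln2$. Lemma \ref{lemma:ball} gives both claims.
\end{proof}

Theorem \ref{thm:upper} removes the factor $\log\log D$ from the bound of \cite{demaine}, and their algorithm may be run with $R=1.174D$. The theorem needs neither the triangle inequality nor global optimality, so it also covers the local minima found by descent methods. For local minima the comparison principle is exact.

\begin{theorem} \label{thm:exact}
Let $\alpha\ge2$ and $W'=-F_\alpha$. The function $\sum_{j<i}W(y_i-y_j)$ has a unique minimizer subject to $y_1<\dots<y_n$ and $\sum_iy_i=0$. Put $\kappa_n(\alpha)=y_n-y_1$. The maximum of $\diam(x)/D$, over all dimensions, all instances with $n$ equal masses and all local minima $x$, equals $\kappa_n(\alpha)$. It is attained by a metric instance on the line.
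\end{theorem}

\begin{proof}
The function $W$ is strictly convex and tends to $+\infty$ at $0$ and at $\infty$. So the minimizer exists and is unique. Translating $y_{l+1},\dots,y_n$ together shows that \eqref{eq:cut} holds with equality for $F=F_\alpha$. By Lemma \ref{lemma:comparison}, every projection of a local minimum has width at most $\kappa_n(\alpha)D$. This is the upper bound.

Conversely, $d_{ij}=d_\alpha(|y_i-y_j|)$ is a metric with $D\le1$. On the open set of increasing layouts on the line, its energy is a convex quadratic function. The gradient vanishes at $y$, because $d_{ij}^{-\alpha}(d_{ij}-|y_i-y_j|)=F_\alpha(|y_i-y_j|)$. Hence $y$ is a local minimum.
\end{proof}

\begin{corollary} \label{corollary:three}
The ratio $\diam(x)/D$ is bounded over all instances and all local minima if and only if $\alpha<3$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} covers $\alpha\le2$. Let $2<\alpha<3$. Since $d^{-\alpha}(d-s/2)\le(s/2)^{1-\alpha}$, the function $F(s)=(s/2)^{1-\alpha}-s/2$ is a force bound. Take $\rho(z)=(1-|z|)_+$ and, by symmetry, a cut $c=1-h$ with $0<h\le1$. Across the cut, $\rho(z)\le h$ and $\rho(y)\le h+(z-y)$. Therefore
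$$
\iint_{y<c<z}(z-y)^{1-\alpha}\rho(y)\rho(z)\le2h^2\int_0^2s^{2-\alpha}\,ds,
\qquad
\iint_{y<c<z}(z-y)\rho(y)\rho(z)\ge\frac{h^2}{32},
$$
where the second bound uses only $y<-\frac12$. So a sufficiently large dilation of $\rho$ is a barrier, and Lemma \ref{lemma:ball} applies.

Let $\alpha\ge3$. Then $sF_\alpha(s)\ge c_\alpha/s-s^2$ for all $s>0$, with some $c_\alpha>0$. The minimizer in Theorem \ref{thm:exact} is stationary under dilation, so $\sum_{j<i}(y_i-y_j)F_\alpha(y_i-y_j)=0$. Also $\sum_j(y_{j+h}-y_j)\le h\kappa_n$ for each integer $1\le h<n$. By the Cauchy--Schwarz inequality,
$$
n^2\kappa_n^2\ge c_\alpha\sum_{j<i}\frac1{y_i-y_j}\ge c_\alpha\sum_{h=1}^{n-1}\frac{(n-h)^2}{h\kappa_n}.
$$
Thus $\kappa_n(\alpha)=\Omega((\log n)^{1/3})$.
\end{proof}

To refute the conjecture we need global minima, and we need them for unweighted graphs. The next lemma allows us to work with small metric instances that have unequal masses.

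\begin{lemma} \label{lemma:graph}
Let $K$ be a set of dimensions and $c>0$. Suppose that a metric instance has $\diam(x)>cD$ for every $k\in K$ and every optimal layout $x$ in $\R^k$. Then some graph has the same property.
\end{lemma}

\begin{proof}
Scale the instance to $D=1$, and call its $n$ points terminals. Let $N$ be even. Join each pair of terminals by a new path of length $\ell_{ij}=\lceil Nd_{ij}\rceil\le N$. Add a hub, and join it to every vertex constructed so far by a new path of length $N/2$. Call the result $H$. Every vertex of $H$ is within $N/2$ of the hub. Terminals are at distance exactly $\ell_{ij}$, since $\ell$ is a metric and a route through the hub has length at least $N$. Finally, attach a group of $M_i=\lceil M\mu_i\rceil$ leaves to terminal $i$.

Give every vertex unit mass and divide all distances by $N$. The graph then has diameter at most $1+2/N$. Leaves in the same group are at distance $2/N$, and leaves in groups $i\ne j$ are at distance $d'_{ij}=(\ell_{ij}+2)/N$. Split the energy as $E_{\rm in}+E_{\rm cross}+E_H$, according to whether a pair consists of leaves of one group, consists of leaves of different groups, or contains a vertex of $H$. Below, $o(1)$ refers to $M\to\infty$ followed by $N\to\infty$.

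Let $x$ be a centered optimal layout of the original instance in $\R^k$. Lay out each group optimally for its internal energy. All weights within a group are equal, so by Theorem \ref{thm:upper} with $\alpha=0$ this layout has diameter at most $4/N$. Center group $i$ at $x_i$, and put all of $H$ at the origin. The resulting layout minimizes $E_{\rm in}$, and has $E_H=O_N(M)$ and $E_{\rm cross}=M^2(E(x)+o(1))$. Hence every optimal layout $y$ of the graph has $E_{\rm cross}(y)\le M^2(E(x)+o(1))$.

Let $z_i$ be the position in $y$ of a uniformly random leaf of group $i$, chosen independently. The expectation of
$$
\sum_{i<j}M_iM_j(d'_{ij})^{-\alpha}\big(\|z_i-z_j\|-d'_{ij}\big)^2
$$
is $E_{\rm cross}(y)$. Fix a choice for which the sum is at most its expectation. Its pairwise distances are bounded, and so $E(z)\le E(x)+o(1)$. By compactness, there is $\gamma>0$ such that every layout of the original instance with energy at most $E(x)+\gamma$ has diameter at least $c+\gamma$. Thus $\diam(y)\ge c+\gamma>c(1+2/N)$ for suitable $N$ and $M$.

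The original instance depends on $k$ only through $\min\{k,n-1\}$. So $\gamma$ and all the error terms can be taken uniform over $K$.
\end{proof}

\begin{lemma} \label{lemma:line}
For every $\alpha>1$, there is a metric instance on five points whose optimal layouts in $\R$ all have diameter greater than $2D$. For $\alpha=2$, the factor $2$ can be replaced by any $c<32/15$.
\end{lemma}

\begin{proof}
Fix $0<m\le\frac1{10}$ with $m<1/\alpha$. Take points $o,b,b',p,p'$ with masses $1-2m,m,m,\eta,\eta$. Let $d_{ob}=d_{ob'}=\delta$ and $d_{pb}=d_{p'b'}=\frac13$, and let all other dissimilarities be $1$. For $\delta$ slightly below $1$, this is a metric with $D=1$.

First consider the energy $E_0$ of $o,b,b'$ alone. If $h$ lies between $i$ and $j$, a signed sum of the three residuals equals $g=d_{ih}+d_{hj}-d_{ij}$. The minimum of $E_0$ under this one linear constraint is $g^2/Z$, where $Z$ is the sum of the reciprocals of the three weights. We have $g=2\delta-1$ if $h=o$, and $g=1$ otherwise. For $h=o$ the minimum is attained at $x_o=0$ and $x_b=-x_{b'}=L$, where $L>0$ solves
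$$
(1-2m)\delta^{-\alpha}(\delta-L)=m(2L-1).
$$
So this layout is the unique minimizer of $E_0$ up to isometry. As $\delta\uparrow1$, we have $L\to1-m$. The function $\delta^{-\alpha}(\delta-1+m)$ has value $m$ and derivative $1-\alpha m>0$ at $\delta=1$. Hence $\frac56<L<1-m$ for $\delta$ slightly below $1$.

With these three points fixed and $w=3^\alpha$, placing $p$ at $z$ costs $\eta V(z)$, where
$$
V(z)=(1-2m)(|z|-1)^2+m(|z+L|-1)^2+mw\big(|z-L|-\tfrac13\big)^2 .
$$
We have $V(1)\le m+mw/9$. In contrast, $V\ge\frac15+mw/4$ on $[-\frac12,0]$, and $V\ge mw$ on $(-\infty,-\frac12]$. Since $w>3$, every minimizer is positive. For $z\ge0$, the first two terms of $V$ equal $(1-m)(z-z_0)^2$ plus a constant, where $z_0=1-mL/(1-m)>L$. So $V(2L-z)<V(z)$ for $0\le z<L$, and the unique minimizer is
$$
z^*=\frac{(1-m)z_0+mw(L+\frac13)}{1-m+mw}
\ \longrightarrow\ 1-m+\frac{mw}{3(1-m+mw)}\qquad(\delta\uparrow1).
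$$
The limit exceeds $1$ when $m$ is small, because $w>3$. It equals $16/15$ when $\alpha=2$ and $m=\frac1{10}$.

Now fix $m$ and $\delta$, and write $E=E_0+\eta E_1+\eta^2E_2$ with $E_1,E_2\ge0$. Let $x^*=(0,L,-L,z^*,-z^*)$. Any optimal layout $x$ satisfies $E_0(x)\le E_0(x^*)+O(\eta)$. Since $E_0(x)\ge E_0(x^*)$, it also satisfies $E_1(x)\le E_1(x^*)+O(\eta)$. By compactness and the two uniqueness statements, optimal layouts converge to $x^*$ up to isometry as $\eta\to0$. Their diameters converge to $2z^*$.
\end{proof}

That example uses the line in an essential way: in the plane, its compressed springs would buckle. The next construction is braced so that no number of extra dimensions helps. We choose the layout and its certificate of optimality first, and then solve for the dissimilarities.

\begin{lemma} \label{lemma:plane}
For every $\alpha>1$, there is a metric instance on eleven points whose optimal layouts in $\R^k$, for every $k\ge2$, all have diameter greater than $2D$.
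\end{lemma}

\begin{proof}
Let $\epsilon>0$ be small, and put $a=\epsilon^{3/(\alpha-1)}$, $\sigma=\epsilon^2a$ and $\tau=\epsilon^3a$. All asymptotics are for $\epsilon\to0$ with $\alpha$ fixed.

\emph{The layout.} The \emph{base} consists of a point $o$ of mass $1$ at the origin and four points $b_1,\dots,b_4$ of mass $\sigma$ at
$$
(0.1,\,0.45),\quad(0.1,\,-0.45),\quad(-0.1,\,0.3),\quad(-0.1,\,-0.3).
$$
No three base points are collinear, and their distances lie in $[\frac14,\frac9{10}]$. There are also two \emph{clusters} $p_1,p_2,p_3$ and $q_1,q_2,q_3$, whose points have mass $\tau/3$ and positions
$$
x_{p_i}=-x_{q_i}=(1,0)+az_i,\qquad z_1=(2,1),\quad z_2=(1,0),\quad z_3=(-3,-1).
$$
Write $r_{ij}=\|x_i-x_j\|$. The vector $\beta=(1+a,\,-2+a,\,1+a)$ satisfies $\sum_i\beta_ix_{p_i}=0$ and $\sum_i\beta_i=3a$.

\emph{The certificate.} For a layout $y$ in any dimension, put $u_i=y_i-y_o$ and
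\begin{align*}
U&=\tfrac13\textstyle\sum_iu_{p_i}-25(u_{b_1}+u_{b_2})-20(u_{b_3}+u_{b_4}),\\
V&=\tfrac13\textstyle\sum_iu_{q_i}-20(u_{b_1}+u_{b_2})-25(u_{b_3}+u_{b_4}),\\
Q(y)&=\frac{\sigma\tau}{100}\big(\|U\|^2+\|V\|^2\big)-\frac{3\tau^2}{2}\langle U,V\rangle
+\epsilon\tau\Big(\big\|\textstyle\sum_i\beta_iu_{p_i}\big\|^2+\big\|\textstyle\sum_i\beta_iu_{q_i}\big\|^2\Big).
\end{align*}
Then $Q\ge0$ for small $\epsilon$, and $Q(x)=0$. Write $Q=\sum_{i,j\ne o}S_{ij}\langle u_i,u_j\rangle$ with $S$ symmetric. Then
$$
Q(y)=\sum_{i<j}\mu_i\mu_j\omega_{ij}\|y_i-y_j\|^2,
$$
where $\mu_i\mu_j\omega_{ij}=-S_{ij}$ for $i,j\ne o$, and $\mu_i\omega_{oi}=\sum_{j\ne o}S_{ij}$. Reading off the coefficients gives four cases.
\begin{enumerate}
\item[(a)] For two base points, $\omega=O(\epsilon)$.
\item[(b)] For two points of one cluster, $\omega=O(\epsilon/\tau)$ and $r=\Theta(a)$. Hence $\omega r^\alpha=O(\epsilon)$.
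\item[(c)] For $o$ and either $p_i$ or $q_i$, we have $\omega=9\epsilon a\beta_i+O(\epsilon^2a)$.
\item[(d)] For $b_j$ and either $p_i$ or $q_i$, the value $\omega$ does not depend on $i$ and tends to $\frac14$ or $\frac15$. For $p_i$ and $q_j$, we have $\omega=\frac34$.
\end{enumerate}

\emph{The dissimilarities.} We define $d_{ij}$ by
\begin{equation}\label{eq:solve}
\omega_{ij}d_{ij}^{\alpha}+\frac{d_{ij}}{r_{ij}}=1 .
\end{equation}
In case (d) there is a unique positive root. In the other cases $\omega r^\alpha\to0$, and the implicit function theorem gives a root $d=r(1+O(|\omega|r^\alpha))$, which we take. Equation \eqref{eq:solve} says that $\omega=d^{-\alpha}(1-d/r)$. Hence, as a function of $s$,
$$
d^{-\alpha}(s-d)^2=\omega s^2+\frac{d^{1-\alpha}}{r}(s-r)^2+\text{const}.
$$
Summing over pairs, we get
$$
E(y)-E(x)=Q(y)+\sum_{i<j}\mu_i\mu_j\frac{d_{ij}^{1-\alpha}}{r_{ij}}\big(\|y_i-y_j\|-r_{ij}\big)^2 .
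$$
So for every $k\ge2$, the optimal layouts are exactly the isometric copies of $x$.

\emph{The diameter.} In case (d), the limit of $d$ lies in $(\frac34,1)$. To see this, note that the left side of \eqref{eq:solve} increases in $d$. For a pair containing $b_j$, the limit of $r$ lies in $(0.94,1.2)$. The limiting left side is then at most $\frac3{16}+\frac{0.75}{0.94}<1$ at $d=\frac34$, and at least $\frac15+\frac1{1.2}>1$ at $d=1$. For a pair $p_i,q_j$ we have $r\to2$, and the corresponding bounds are $\frac9{16}+\frac38<1$ and $\frac34+\frac12>1$.

In cases (a) and (b), the limit of $d$ is at most $\frac9{10}$. In case (c),
\begin{equation}\label{eq:radial}
d=1+a\zeta_i+o(a),
\end{equation}
where $(\zeta_1,\zeta_2,\zeta_3)=(2,1,-3)$ are the first coordinates of the $z_i$. For $i=1$ we have $\omega>0$, so \eqref{eq:solve} gives $d<r=\|x_{p_1}\|=1+2a+o(a)$. Thus every dissimilarity is smaller than $\|x_{p_1}\|$, and
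$$
\diam(x)\ge\|x_{p_1}-x_{q_1}\|=2\|x_{p_1}\|>2D .
$$

\emph{The triangle inequality.} For three base points, or three points of one cluster, the inequalities are strict for $r$, and $d=(1+o(1))r$. If a triangle has two base points and one cluster point, then in the limit two sides lie in $(\frac34,1]$ and the third lies in $[\frac14,\frac9{10}]$. If it has a base point and a point of each cluster, all three limiting sides lie in $(\frac34,1]$. In both cases the limiting inequalities are strict.

It remains to consider two points of one cluster, say $p_i$ and $p_j$, and a point $h$ outside it. We must show that $|d_{hp_i}-d_{hp_j}|\le d_{p_ip_j}$, where $d_{p_ip_j}=(1+o(1))a\|z_i-z_j\|$. For $h=o$ this follows from \eqref{eq:radial}, since $|\zeta_i-\zeta_j|<\|z_i-z_j\|$. For $h\ne o$, both pairs are in case (d) with the same $\omega\ge\frac16$. Differentiating \eqref{eq:solve} at fixed $\omega$ gives
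$$
0<\frac{\partial d}{\partial r}\le\frac dr=1-\omega d^\alpha\le1-\frac16\Big(\frac34\Big)^\alpha
$$
for $r$ between $r_{hp_i}$ and $r_{hp_j}$. Since $|r_{hp_i}-r_{hp_j}|\le a\|z_i-z_j\|$, the inequality follows for small $\epsilon$.
\end{proof}

\begin{theorem} \label{thm:lower}
For every $\alpha>1$ and every $k\ge1$, there is a graph, of diameter $D$ say, all of whose optimal layouts in $\R^k$ have diameter greater than $2D$. For a given $\alpha$, one graph serves for all $k\ge2$. For $\alpha=2$ and $k=1$, the factor $2$ can be replaced by any $c<32/15$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lemma:graph} to the instances of Lemmas \ref{lemma:line} and \ref{lemma:plane}.
\end{proof}

The failure of the conjecture is therefore not caused by a shortage of dimensions. It persists when $k$ exceeds the number of vertices.

\begin{corollary} \label{corollary:summary}
Let $C$ be the supremum of $\diam(x)/D$ over all graphs, all dimensions and all optimal Kamada--Kawai layouts $x$. Then
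$$
2.133<\frac{32}{15}\le C\le2+\frac{\ln2}{2}<2.347 .
$$
Moreover, for $\alpha\ge0$ and in each fixed dimension, all optimal layouts of all graphs satisfy $\diam(x)\le2D$ if and only if $\alpha\le1$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

The conjectured bound $2D$ holds for raw stress and Sammon's stress, and fails for Kamada--Kawai in every dimension. The bound $2.347D$ holds in its place, for all dissimilarities and all local minima. For local minima we identified the worst instance for each number of points, and showed that a bound linear in $D$ holds exactly for weight exponents below $3$. We have not determined the best constant for global minima. It lies between $32/15$ and $2+\frac12\ln2$, and in dimensions two and higher our lower bound shows only that it exceeds $2$.

\end{document}
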